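# Efficient generation portfolios under an uncertain merit order: a short uniqueness proof for zero shadow price, and counterexamples for a binding capacity constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the existence and uniqueness result of Sunderkötter and Weber (2011) for mean-variance efficient portfolios of two generation technologies whose merit order may reverse. The result has two parts, depending on whether the shadow price $\lambda$ of the capacity constraint vanishes.

For $\lambda=0$ (their Proposition 2.6) we prove the full statement under the original parameter conditions. The proof rests on one tangent inequality and needs no implicit functions.

For $\lambda\neq0$ (their Proposition 2.3) we show that the statement is false, both as printed and with the sign conditions used in their appendix. Under the latter conditions, and with a diversified cost-minimal portfolio, we prove a corrected version: both technologies are always built, and the mix is unique for all but countably many levels of risk aversion. An exceptional level can occur.

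*Keywords:* power plant investments, peak load pricing, mean-variance portfolio theory, hidden convexity

*JEL classification:* C61, G11, L94

## 1. Introduction

Power plants are built for decades, and over such horizons fuel and carbon prices can change which plant is cheapest to run. A planner who dislikes cost risk must therefore choose capacities without knowing the order of dispatch. Before a computed technology mix is used as a benchmark, one would like to know that it is the only optimum.

Classical peak load pricing takes the merit order as given (see Crew et al., 1995). Sunderkötter and Weber (2009) add a mean-variance objective while keeping this order stable, and Meunier (2013) studies risk-averse firms facing a random peak-load cost. Sunderkötter and Weber (2011), cited below as SW, allow the order to reverse. Their problem is non-convex in the capacities. Their main result is a pair of propositions on the existence and uniqueness of an interior solution, which we call SW-2.6 and SW-2.3.

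- **The case $\lambda=0$ (SW-2.6).** The only earlier proof known to us constructs two implicit curves, proves their monotonicity, examines their end points and checks signs to classify the intersection. We replace these steps by the tangent inequality for a concave function and the expansion of a variance. The hypotheses are unchanged. The argument also supplies a missing step, since two increasing curves need not cross only once.
- **The case $\lambda\ne0$ (SW-2.3).** We do not prove this statement at full strength, because it is false. Under its printed hypotheses the efficient portfolio can consist of one technology. Under the sign conditions in SW's appendix there can be two efficient portfolios. With those sign conditions and SW's cost condition, we prove diversification for every risk aversion and uniqueness outside a countable set.

The proof measures a capacity by the energy it can deliver. This idea is not ours. Passing from a decision to the mean of its truncation is a known way to convexify inventory and revenue management problems (Feng and Shanthikumar, 2018; for a related transformation see Chen et al., 2018). Fatkhullin et al. (2024, Proposition 1) show that stationary points of such hidden convex problems are global optima. The countability argument is the standard exchange argument of comparative statics. Our contribution is to apply these ideas to SW's model and to show where uniqueness fails. No result of the cited papers is used in the proofs.

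Section 2 sets up the model and states the results. Section 3 gives the counterexamples, and Section 4 concludes. The proofs are in Appendix B, where B.1 and B.2 contain the whole argument for $\lambda=0$.

## 2. Efficient capacities when the merit order can reverse

### 2.1. The portfolio problem in terms of dispatch savings

The load duration curve $D:[0,T]\to[0,\infty)$ is continuous and strictly decreasing, with peak $M=D(0)$. For $k\ge0$ let $R(k)$ be the length of time during which demand exceeds $k$, and put

$$Q(k)=\int_0^kR(\kappa)\,d\kappa,\qquad Q_E=Q(M).$$

The function $R$ is continuous and non-increasing. It satisfies $R(0)=T$ and vanishes exactly on $[M,\infty)$. Hence $Q$ is concave, continuously differentiable, and strictly increasing on $[0,M]$.

Technology $u\in\{1,2\}$ has investment cost $a_u>0$ (SW's $c_{inv,u}$) and random operating cost $c_u$. As in SW, the pair $(c_1,c_2)$ has a joint density and finite variances. Both merit orders, $s_0=\{c_1\le c_2\}$ and $s_1=\{c_1>c_2\}$, have positive probability. Define the unit savings from dispatching technology $u$ first, and their moments, by

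$$z=c_2-c_1,\quad z_1=\max(z,0),\quad z_2=\max(-z,0),\quad \mu_u=\mathbf E z_u>0,\quad V_u=\operatorname{Var}z_u>0 .$$

Since $z_1z_2=0$, we have $\operatorname{Cov}(z_1,z_2)=-\mu_1\mu_2$.

Given capacities $K=(K_1,K_2)$, the cheaper technology $u$ produces $Q(K_u)$ and the other produces the rest. In both merit orders the operating cost is therefore

$$W(K)=Q_E\max(c_1,c_2)-Q(K_1)z_1-Q(K_2)z_2. \tag{1}$$

For risk aversion $A\geq 0$, problem (9)–(12) of SW is to minimize

$$L(K)=a_1K_1+a_2K_2+\mathbf EW(K)+\tfrac A2\operatorname{Var}W(K)\quad\text{s.t. }K\ge0,\ K_1+K_2\ge M. \tag{2}$$

Its minimizers are the *efficient portfolios*. Capacity above $M$ adds cost without changing $W$. Minimizers thus exist and lie in the box $B=[0,M]^2$, whether or not the constraint $K_1+K_2\ge M$ is imposed.

### 2.2. Optimality conditions and a tangent inequality

Let $U_u(K)=\mu_u+A\operatorname{Cov}(W(K),z_u)$ be the risk-adjusted value of the saving $z_u$. With $v$ denoting the other technology, Eqn. (1) gives

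$$\partial_uL(K)=a_u-R(K_u)\,U_u(K), \tag{3}$$

$$\operatorname{Cov}(W(K),z_u)=\operatorname{Cov}(W(0,0),z_u)-V_uQ(K_u)+\mu_1\mu_2Q(K_v). \tag{4}$$

The constraints are linear. Every efficient portfolio therefore satisfies the KKT conditions with some $\lambda\ge0$:

$$\partial_uL(K)\ge\lambda,\ \text{ with equality if }K_u>0;\qquad \lambda\,(K_1+K_2-M)=0. \tag{5}$$

Although $L$ need not be convex, it lies above its tangent plane at every point where both savings have non-negative value.

**Lemma 2.1** (Tangent inequality). *Let $A>0$ and $K\in B$ with $U_1(K),U_2(K)\ge0$. Then*

$$L(K')>L(K)+\nabla L(K)\cdot(K'-K)\qquad\text{for all }K'\in B\setminus\{K\}.$$

### 2.3. Solutions with zero shadow price

SW-2.6 assumes SW's inequalities (48) and (49). As checked in Appendix B.4, these are exactly

$$a_u<T\,U_u(0,0),\qquad u=1,2. \tag{6}$$

In words, the first unit of either technology pays for itself.

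**Proposition 2.1** (Existence and uniqueness for $\lambda=0$). *Let $A>0$ and assume (6).*

*(a) Every efficient portfolio contains both technologies.*

*(b) The equation $\nabla L=0$ has exactly one solution $K^\circ\ge0$, and $K^\circ\in(0,M)^2$.*

*(c) If $K_1^\circ+K_2^\circ\ge M$, then $K^\circ$ is the only efficient portfolio, and $\lambda=0$. Otherwise every efficient portfolio has $\lambda>0$ and no overcapacity.*

In particular, if some efficient portfolio has $\lambda=0$, as it must if it has overcapacity, then it is the only one and contains both technologies. This is SW-2.6. Part (c) adds that a feasible $K^\circ$ never needs to be compared with corner points or other local minima. The restriction to $\lambda=0$, which SW make in the heading of their proposition, cannot be dropped (Section 3.4).

### 2.4. Solutions with a binding capacity constraint

If $\lambda\neq0$, the portfolio has the form $(k,M-k)$. On this segment write

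$$F_A(k)=L(k,M-k)=G(k)+A\,H(k),$$

where $G$ is the expected total cost and $H=\frac12\operatorname{Var}W$. With $w_u(k)=\operatorname{Cov}(W(k,M-k),z_u)$ we have

$$\begin{aligned}G'(k)&=a_1-a_2-R(k)\mu_1+R(M-k)\mu_2,\\ H'(k)&=-R(k)w_1(k)+R(M-k)w_2(k).\end{aligned} \tag{7}$$

By (4), $w_1$ is strictly decreasing and $w_2$ is strictly increasing. At the end points, $W(0,M)=Q_Ec_2$ and $W(M,0)=Q_Ec_1$.

The derivative $G'$ is non-decreasing, and strictly increasing near both end points. Hence the cost-minimal portfolio on the segment contains both technologies exactly when $G'(0)<0<G'(M)$, that is,

$$-T\mu_2<a_1-a_2<T\mu_1. \tag{8}$$

SW-2.3 claims that for $\lambda\ne0$ and every $A>0$ the efficient portfolio is a unique mix of both technologies. Its hypotheses are $a_1>a_2$, that the cost-minimal and variance-minimal portfolios contain both technologies, and SW's condition (42). That condition appears in two incompatible forms. Put $\gamma_u=\operatorname{Cov}(c_1,z_u)$. Appendix B.4 shows the following.

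- **Printed form.** It implies $\gamma_2<0$. If $\mathbf E[c_1|s_0]=\mathbf E[c_1|s_1]$, it is equivalent to $\gamma_1<0$ and $\gamma_2<0$.
- **Appendix form.** Case II of SW's Appendix B.4, described there as equivalent to (42), says $\gamma_1>0$ and $\gamma_2\ge0$.

SW's proof of SW-2.3 works with the signs of the appendix form. The next proposition covers that form.

**Proposition 2.2** (Existence and qualified uniqueness for $K_1+K_2=M$). *Assume (8) and*

$$\operatorname{Cov}(c_2,z_1)\ge0,\qquad \operatorname{Cov}(c_1,z_2)\ge0. \tag{9}$$

*(a) For every $A>0$, all minimizers of $F_A$ lie in $(0,M)$.*

*(b) Let $A>0$. A minimizer whose shadow price $\lambda=\partial_1L=\partial_2L$ is at most $\min(a_1,a_2)$ is the only minimizer. This applies whenever $a_1\ge a_2$ and $\mu_2+AQ_E\operatorname{Cov}(c_2,z_2)\ge0$.*

*(c) If $\gamma_1\ge0$, the minimizer is unique for all but countably many $A>0$.*

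The appendix form implies (9), because $\operatorname{Cov}(c_2,z_1)=\gamma_1+V_1+\mu_1\mu_2$. The exceptional set in (c) can be non-empty (Section 3.3).

## 3. Examples: limits of diversification and uniqueness

### 3.1. Specification of load and cost parameters

All three examples use $M=1$, $T=16$ and the smooth load curve $D(t)=(7-\sqrt{1+3t})/6$. Then $R(k)=4(1-k)+12(1-k)^2$ on $[0,1]$, and

$$Q_E=6,\qquad Q(\tfrac12)=5,\qquad R(\tfrac12)=5,\qquad R'(\tfrac12)=-16 .$$

Table 1: Parameters of the examples.

| Example | $(\mu_1,\mu_2)$ | $(V_1,V_2)$ | $(\gamma_1,\gamma_2)$ | $a_1-a_2$ |
|---|---|---|---|---|
| I | $(30,1)$ | $(1200,20)$ | $(-300,-20)$ | $1$ |
| II | $(30,1)$ | $(20,1200)$ | $(5,5)$ | $455$ |
| III | $(1,1)$ | $(3,3)$ | $(-3,1)$ | $0$ |

Each row satisfies (8). By Appendix B.5, each is realized by positive costs with a joint density and $\mathbf E[c_1|s_0]=\mathbf E[c_1|s_1]$.

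Since $\max(c_1,c_2)=c_1+z_1$,

$$W(K)=6c_1+xz_1-yz_2,\qquad x=6-Q(K_1),\quad y=Q(K_2). \tag{10}$$

At $k=\frac12$ we have $(x,y)=(1,5)$ and $dW/dk=-5z$. Differentiating $F_A'=a_1-a_2-R(k)U_1+R(1-k)U_2$ gives

$$F_A''(\tfrac12)=16(U_1+U_2)+25A\operatorname{Var}z,\qquad \operatorname{Var}z=V_1+V_2+2\mu_1\mu_2. \tag{11}$$

Adding the same constant to $a_1$ and $a_2$ shifts $F_A$ by a constant. For fixed $A$, a large enough shift makes $\partial_1L$ and $\partial_2L$ positive on $B$. All efficient portfolios then have $\lambda>0$ and are exactly the minimizers of $F_A$. In Examples I and II we make such a shift, for $A=0$ and for the value of $A$ that we exhibit.

### 3.2. Result I: the printed hypotheses do not imply diversification

Example I satisfies the printed form of (42), and $a_1>a_2$. By (10),

$$2H(k)-2H(1)=12(-300x+20y)+1200x^2+20y^2+60xy .$$

This equals $-400$ at $k=\frac12$ and is positive at $k=0$, where $x=y=6$. Every variance-minimal portfolio thus contains both technologies, and all hypotheses of SW-2.3 hold.

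Take $A=1/100$. Concavity of $Q$ gives $y\ge6(1-k)$, and $x\geq0$. For $k<1$ it follows that

$$F_A(k)-F_A(1)=-(1-k)+12x+\tfrac15y+\tfrac A2\operatorname{Var}(xz_1-yz_2)\ \ge\ \tfrac15(1-k)>0 .$$

The efficient portfolio consists of technology 1 alone.

### 3.3. Result II: the appendix hypotheses do not imply uniqueness

Example II satisfies the appendix form of (42), and $a_1>a_2$. By (7), $H'(0)<0<H'(1)$, so every variance-minimal portfolio contains both technologies. At $k=\frac12$,

$$w_1=200,\qquad w_2=-6000,\qquad G'=310,\qquad H'=-31000 .$$

The point $\frac12$ is therefore stationary only for $A=1/100$. For that value $U_1=32$ and $U_2=-59$, and (11) gives $F_A''(\frac12)=-432+320<0$. So $\frac12$ minimizes $F_A$ for no $A\ge0$.

For $A=0$ all minimizers lie below $\frac12$, since $G$ is convex and $G'(\frac12)>0$. On $[0,\frac12]$ we have $w_1>0>w_2$ and hence $H'<0$. Thus $H$ attains its minimum only above $\frac12$, and the same holds for $F_A$ when $A$ is large.

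Consider the set of $A\ge0$ for which $F_A$ has a minimizer in $[0,\frac12]$, and the corresponding set for $[\frac12,1]$. Both sets are closed and non-empty, and together they cover $[0,\infty)$. By connectedness they share a point $A^*$, which must be positive. At $A^*$ there are efficient portfolios strictly on either side of $\frac12$.

### 3.4. Result III: condition (6) alone does not imply uniqueness

In Example III take $a_1=a_2=A=1$. By (10), $U_u(K)=1-3Q(K_u)+Q(K_v)$. Hence (6) holds, and by (3) the function $L$ is symmetric in $K_1,K_2$.

A unique efficient portfolio would have the form $(k,k)$ with $k\ge\frac12$. At such points $U_u\le-9$, so $\partial_uL>0$, and (5) forces $k=\frac12$. But (11) gives $F_A''(\frac12)=-288+200<0$. There are therefore at least two efficient portfolios. By Proposition 2.1 all of them have $\lambda>0$.

### 3.5. The case of normally distributed costs

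SW's model allows any joint density, while their case study uses normal costs. Restricting SW-2.3 to normal costs would leave it without content. For jointly normal costs, $\gamma_u=\beta\operatorname{Cov}(z,z_u)$ with $\beta=\operatorname{Cov}(c_1,z)/\operatorname{Var}z$. Moreover $\operatorname{Cov}(z,z_1)>0>\operatorname{Cov}(z,z_2)$. The appendix form is then impossible. The printed form gives $\gamma_2<0<\gamma_1$, so $H'<0$ by (7), and the variance-minimal portfolio has only one technology.

Proposition 2.2(c) likewise covers normal costs only if $\beta=0$. Parts (a) and (b) do apply more widely, since (9) becomes $\operatorname{Cov}(c_1,c_2)\le\min_u\operatorname{Var}c_u$.

## 4. Concluding remarks

Operating cost is affine in the energies $Q(K_1)$ and $Q(K_2)$, and $Q$ is concave. These two facts make an interior KKT point the unique optimum for $A>0$ whenever its shadow price does not exceed either investment cost. This always holds for $\lambda=0$, which explains SW-2.6.

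A higher shadow price means that one dispatch saving has negative risk-adjusted value. The tangent inequality is then unavailable, and the efficient mix can jump as risk aversion grows. Numerical solutions with such a shadow price still need a global check.

## Appendix A. Notation

| Symbol | Meaning |
|---|---|
| $M$, $Q_E$ | Peak demand, total energy demand |
| $R(k)$, $Q(k)$ | Running time at level $k$, energy below level $k$ |
| $a_u$, $c_u$, $K_u$ | Investment cost, operating cost, capacity |
| $z_u$, $\mu_u$, $V_u$ | Dispatch saving, its mean and its variance |
| $U_u$, $\gamma_u$ | Risk-adjusted value of $z_u$, covariance of $c_1$ and $z_u$ |
| $G$, $H$, $F_A$ | Expected cost, half the variance, and objective on $K_1+K_2=M$ |

## Appendix B. Mathematical appendix

### B.1. The tangent inequality

*Proof of Lemma 2.1.* Put $\Delta_u=Q(K'_u)-Q(K_u)$ and $Y=\Delta_1z_1+\Delta_2z_2$, so that $W(K')=W(K)-Y$. Expanding the variance gives

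$$L(K')-L(K)=\sum_u\bigl(a_u(K'_u-K_u)-U_u(K)\Delta_u\bigr)+\tfrac A2\operatorname{Var}Y .$$

By concavity, $\Delta_u\le R(K_u)(K'_u-K_u)$. Since $U_u(K)\ge0$, Eqn. (3) shows that the sum is at least $\nabla L(K)\cdot(K'-K)$.

As $K'\ne K$, some $\Delta_u$ is non-zero. On the event $\{z_u>0\}$, which has positive probability, $Y=\Delta_uz_u$ has no atoms. Hence $\operatorname{Var}Y>0$. ∎

### B.2. The case of zero shadow price

*Proof of Proposition 2.1.* If $K_u=0$, then $U_u(K)\ge U_u(0,0)$ by (4). With (3) and (6) this yields

$$\partial_uL(K)<0\quad\text{whenever }K_u=0. \tag{B.1}$$

(a) Conditions (5) require $\partial_uL\ge\lambda\ge0$. So $K_u>0$ by (B.1).

(b) By (B.1), a minimizer of $L$ over all $K\ge0$ has positive coordinates, so it solves $\nabla L=0$. At any solution $K^\circ$ we have $R(K^\circ_u)U_u(K^\circ)=a_u>0$. This gives $K_u^\circ<M$ and $U_u(K^\circ)>0$. By Lemma 2.1, $K^\circ$ is the strict minimizer of $L$ on $B$, so there is only one solution.

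(c) If $K^\circ$ is feasible, this strict minimality makes it the only efficient portfolio, and (5) gives $\lambda=0$. Conversely, an efficient portfolio with $\lambda=0$ solves $\nabla L=0$ by (a) and (5), so it equals $K^\circ$. If $K^\circ$ is infeasible, we must therefore have $\lambda>0$ and $K_1+K_2=M$. ∎

### B.3. The case of a binding constraint

*Proof of Proposition 2.2.* (a) By (7), (8) and (9),

$$F_A'(0)=G'(0)-ATQ_E\operatorname{Cov}(c_2,z_1)<0,\qquad F_A'(M)=G'(M)+ATQ_E\operatorname{Cov}(c_1,z_2)>0 .$$

Neither end point is a minimizer.

(b) At a minimizer $K=(k,M-k)$ we have $R(K_u)U_u(K)=a_u-\lambda$, and $R(K_u)>0$ by (a). If $\lambda\le\min(a_1,a_2)$, Lemma 2.1 applies. Its linear term vanishes along the segment, so the minimizer is unique. Finally, $U_2(K)\ge U_2(0,M)=\mu_2+AQ_E\operatorname{Cov}(c_2,z_2)$ by (4). If this number is non-negative, then $\lambda\le a_2$.

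(c) We have $w_1(k)>w_1(M)=Q_E\gamma_1\ge0$ for $k<M$. By (7), $H'$ is negative on $[0,M)$ as long as $w_2\le0$, and it is strictly increasing once $w_2\ge0$. So $H$ first strictly decreases and then strictly increases, where the second part may be empty.

Two distinct minimizers of $F_A$ have different values of $H$. Otherwise they would also have equal values of $G$, and their midpoint would have a smaller $H$ and, by convexity, no larger $G$.

Let $k_A$ and $k_{A'}$ be any minimizers for $A<A'$. Adding the inequalities $F_A(k_A)\le F_A(k_{A'})$ and $F_{A'}(k_{A'})\le F_{A'}(k_A)$ gives $H(k_A)\ge H(k_{A'})$.

To each $A$ with more than one minimizer, assign the open interval between the values of $H$ at two of them. These intervals are non-empty and pairwise disjoint, so there are at most countably many. ∎

### B.4. Translation of the original hypotheses

Put $p_i=\mathbf P(s_i)$ and $m_i=\mathbf E[z|s_i]$, so that $\mu_1=p_0m_0$ and $\mu_2=-p_1m_1$. For square-integrable $X$ let $d_X=\mathbf E[X|s_0]-\mathbf E[X|s_1]$. The law of total covariance gives

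$$\begin{aligned}\operatorname{Cov}(X,z_1)&=p_0\bigl(\operatorname{Cov}(X,z|s_0)+p_1m_0d_X\bigr),\\ \operatorname{Cov}(X,z_2)&=p_1\bigl(-\operatorname{Cov}(X,z|s_1)+p_0m_1d_X\bigr).\end{aligned} \tag{B.2}$$

Let $X=\max(c_1,c_2)$, so that $d_X=\bar c_{2|s_0}-\bar c_{1|s_1}$ in SW's notation. Their inequalities (48) and (49) read

$$\frac{a_1}{Tp_0}-m_0-AQ_E\bigl(\sigma^2_{2|s_0}-\sigma_{12|s_0}+p_1m_0d_X\bigr)<0,$$

$$\frac{a_2}{Tp_1}+m_1-AQ_E\bigl(\sigma^2_{1|s_1}-\sigma_{12|s_1}+p_0m_1d_X\bigr)<0 .$$

Multiplying by $Tp_0$ and $Tp_1$, respectively, and using (B.2) gives (6).

Now let $X=c_1$. The printed condition (42) reads

$$-\frac{\operatorname{Cov}(c_1,z|s_0)}{m_0p_1}>-d_X\qquad\text{and}\qquad -d_X<-\frac{\operatorname{Cov}(c_1,z|s_1)}{m_1p_0}.$$

Since $m_1<0$, the second inequality is equivalent to $\gamma_2<0$. If $d_X=0$, the first is equivalent to $\gamma_1<0$.

Case II of SW's Appendix B.4 is $l(0)<0$ and $f(0)\le0$, with these quantities given by their Eqs. (B.32) and (B.37). By (B.2), $l(0)=-Q_E\gamma_1$ and $f(0)=-TQ_E\gamma_2$.

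### B.5. Cost distributions for the examples

Each row of Table 1 has $V_1V_2>\mu_1^2\mu_2^2$. We can therefore choose $p_0+p_1=1$ with $p_{u-1}>\mu_u^2/(\mu_u^2+V_u)$ for $u=1,2$.

Let $z$ be positive with probability $p_0$ and negative with probability $p_1$. On $s_{u-1}$, give $|z|$ a scaled beta distribution with mean $\mu_u/p_{u-1}$ and second moment $(\mu_u^2+V_u)/p_{u-1}$. This is possible because the implied variance is positive. Then $z_u$ has mean $\mu_u$ and variance $V_u$.

The covariance matrix of $z_1,z_2,\mathbf 1_{s_0}$ is non-singular. Some linear combination $X$ of these variables therefore has covariances $\gamma_1,\gamma_2,0$ with them. Put $c_1=X+\varepsilon$ and $c_2=c_1+z$, where $\varepsilon$ is independent of $z$ and uniform on $[b,b+1]$. This pair has a joint density, the required moments and $\mathbf E[c_1|s_0]=\mathbf E[c_1|s_1]$. Both costs are positive for large $b$.
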